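# Transparent kernels in minimum disparity estimation: infinite divisibility and the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data and model are smoothed with the same kernel, a minimum disparity estimator keeps the efficient influence function exactly when the kernel is transparent in the sense of Basu and Lindsay. The known examples concern the normal, gamma and Poisson models. We ask which models have transparent kernels of arbitrarily small bandwidth. For a one-parameter exponential family with an atomless sufficient statistic, such kernels exist if and only if that statistic is infinitely divisible. Here small bandwidth means a Lindeberg-type condition on the information lost by smoothing. If the convolution powers of the family have bounded densities, the resulting minimum Hellinger distance estimator is fully efficient at every fixed bandwidth and obeys an explicit contamination bound. For kernels that act locally, as compactly supported convolution kernels do, we treat general models. Among smooth positive models on an interval with at least two parameters and non-oscillating scores, only the normal model has transparent local kernels, up to a transformation of the data.

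**Keywords** C-divergence · Infinite divisibility · Minimum disparity estimation · Model smoothing · Transparent kernel

## 1 Introduction

Density-based minimum distance methods can be robust and fully efficient at once (Beran 1977; Lindsay 1994). In a continuous model they need a density estimate, and the classical efficiency theory requires a bandwidth that tends to zero at a suitable rate. Basu and Lindsay (1994) proposed to smooth the model with the same kernel as the data. The estimator is then consistent at a fixed bandwidth. It retains the efficient influence function precisely when the kernel reproduces the score, a property they called transparency.

Maji et al. (2019) carried this approach over to the C-divergence family. They remarked that restrictions on the kernel can make the smoothed and unsmoothed estimators asymptotically equivalent; see also Ghosh and Basu (2017). Whether such restrictions can be met in a given model is a separate question, even for the disparities, which are the fully efficient members of the family. Basu and Lindsay gave transparent kernels for the normal, gamma and Poisson models. Al Mohamad (2016, Sect. 1.2.2) notes that no general method accompanies these examples, and we know of no later published classification.

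This paper studies the question for families of kernels whose bandwidth tends to zero. We use two precise versions of this requirement, called *shrinking* and *local*. The main results are the following.

1. Every infinitely divisible exponential family has a shrinking family of transparent kernels. When the convolution powers have bounded densities, each kernel gives a robust and fully efficient estimator.
2. For a one-parameter exponential family with an atomless sufficient statistic, infinite divisibility is also necessary. There are corresponding results for two classes of multiparameter exponential families.
3. A smooth positive model on an interval, with at least two parameters and non-oscillating scores, has a local family of transparent kernels only if it is a transformed normal model. No exponential or group structure is assumed here.

The kernel in the first result is the thinning operation of Joe (1996) and Jørgensen and Song (1998), used for sample splitting by Neufeld et al. (2024). Our main contributions are the converse results. Dharamshi et al. (2025) give converses for splitting an observation into independent parts. Transparency asks much less, since it involves neither independence nor any particular form of the smoothed model. It says that the scores span an invariant subspace of a two-step Gibbs sampler, as in the examples of Diaconis et al. (2008), and that one kernel achieves this at every parameter value.

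Section 2 reviews model smoothing and defines the two classes of kernels. Exponential families are treated in Sect. 3 and general continuous models in Sect. 4. Examples follow in Sect. 5 and closing remarks in Sect. 6. The longer proofs are collected in the Appendix.

The model is $\mathcal F=\{f_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^p$ open and convex, and $Y_1,\dots,Y_n$ is an i.i.d. sample. The score $u_\theta=\nabla\log f_\theta$ is assumed to have mean zero and a finite nonsingular covariance $I(\theta)$. The identity matrix is $\mathrm{Id}$.

## 2 Background: smoothing the model

### 2.1 Transparent kernels

The C-divergence between densities $g$ and $f$ is $\int N(g/f-1)f^{1+\alpha}$, where $N$ is a convex disparity generating function. We work with the disparities, for which $\alpha=0$.

A *kernel* is a Markov kernel $W$ from the sample space to a standard Borel space, not depending on $\theta$. When it has a density $W(x,y)$ in $x$, the Basu–Lindsay estimator minimizes the disparity between

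$$g_n^*(x)=\frac1n\sum_{i=1}^nW(x,Y_i)\qquad\text{and}\qquad f_\theta^*(x)=E_\theta W(x,Y).$$

Our converse results do not require a density.

Let $Y\sim f_\theta$, and draw $X$ from the kernel given $Y$. The score of the smoothed model is $\tilde u_\theta(x)=E_\theta[u_\theta(Y)\mid X=x]$, with covariance $I^*(\theta)$. For every regular $N$, the influence function at the model is $I^*(\theta)^{-1}E[\tilde u_\theta(X)\mid Y=y]$ (Maji et al. 2019, Corollary 7).

**Definition 1** The kernel is *transparent* if for each $\theta\in\Theta$ there is a nonsingular matrix $A(\theta)$ such that

$$E[\tilde u_\theta(X)\mid Y]=A(\theta)u_\theta(Y)\quad\text{almost surely}.\tag{1}$$

Multiplying (1) by $u_\theta^{\mathrm T}$ and averaging gives $AI=I^*$. Thus (1) says that the influence function is that of the maximum likelihood estimator. It also gives, for square integrable $\phi$,

$$E_\theta\operatorname{Cov}_\theta\{u_\theta(Y),\phi(Y)\mid X\}=\{\mathrm{Id}-A(\theta)\}\,E_\theta[u_\theta\phi].\tag{2}$$

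In particular, $(\mathrm{Id}-A)I=I-I^*=E_\theta\operatorname{Var}_\theta(u_\theta\mid X)$ is the information lost by smoothing.

### 2.2 Two notions of small bandwidth

Without a further requirement, the existence question has uninformative answers. The erasure kernel reports $Y$ with probability $1-h$ and a blank otherwise. It is transparent for every model, but it does not smooth. We therefore consider families $W_h$, with $h\to0$ along some sequence, of one of two types.

The first type concerns an exponential family

$$f_\theta(y)=\exp\{\theta^{\mathrm T}T(y)-\kappa(\theta)\}f_0(y),\qquad 0\in\Theta.\tag{3}$$

Write $m=\nabla\kappa$, so that $u_\theta=T-m(\theta)$. Let $\mu$ be the law of $T$ under $f_0$, and let $S$ be its closed support. Any parameter value can be moved to the origin by changing $f_0$.

**Definition 2** For the family (3), put $v_\theta(x)=\operatorname{tr}\operatorname{Var}_\theta(T\mid X=x)$. The kernels $W_h$ are *shrinking* if, for some closed ball $K\subset\Theta$ with center $\theta_0$,

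$$e_h:=E_{\theta_0}v_{\theta_0}(X)>0,\qquad E_{\theta_0}\min\{\bar v(X),\bar v(X)^2\}=o(e_h),\tag{4}$$

where $\bar v=\sup_{\theta\in K}v_\theta$.

Condition (4) says that information is not lost through rare uninformative outputs. For a kernel with conditional variance of order $h^2$, it compares $h^4$ with $h^2$. It fails for erasure, and it places no restriction on the shape of the kernel.

**Definition 3** Let the sample space be an open interval. The kernels $W_h$ are *local* if there are positive numbers $\tau_h\to0$ and a smooth function $D>0$, free of $\theta$, such that

$$\tau_h^{-1}E_\theta\operatorname{Cov}_\theta\{u_\theta(Y),\phi(Y)\mid X\}\longrightarrow\int D\,u_\theta'\,\phi'f_\theta\,dy\tag{5}$$

for each $\theta$ and each smooth $\phi$ whose derivative has compact support. Primes denote derivatives in $y$.

In a smooth positive model, every kernel $h^{-1}w\{(x-y)/h\}$ with a compactly supported density $w$ is local. Indeed, the conditional covariance vanishes unless $x$ is within $O(h)$ of the support of $\phi'$. There it equals $h^2\sigma_w^2u_\theta'(x)\phi'(x)+o(h^2)$ uniformly, where $\sigma_w^2$ is the variance of $w$. A smooth change of variable preserves locality.

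The Gaussian kernel in the two-parameter normal model has all three properties. It is transparent because Gaussian smoothing maps the quadratic polynomials bijectively onto themselves. Given $X$, the variable $Y$ is normal, with mean affine in $X$ and variance $h^2\{1+o(1)\}$. This gives (5) with $D=1$. It also gives (4), since $\bar v\le Ch^2(1+X^2)$ and $e_h\ge ch^2$.

## 3 Transparent kernels for exponential families

### 3.1 Formulation

Suppose that $\mu$ is infinitely divisible. Its convolution power $\mu_t$ has cumulant function $t\kappa$ on $\Theta$ (Sato 1999, Theorem 25.17). For $0<h<1$, take independent $X\sim\mu_{1-h}$ and $Z\sim\mu_h$. Define $W_h(\cdot,y)$ as the conditional law of $X$ given $X+Z=T(y)$. If the powers have Lebesgue densities $p_t$, then

$$W_h(x,y)=\frac{p_{1-h}(x)\,p_h\{T(y)-x\}}{p_1\{T(y)\}},\qquad p_1=p_{1-h}*p_h.\tag{6}$$

Where this ratio is undefined we use $p_{1-h}(x)$.

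**Proposition 1** *If $\mu$ is infinitely divisible, these kernels are shrinking and transparent, with $A(\theta)=(1-h)\mathrm{Id}$.*

*Proof* Tilting the law of $(X,Z)$ by $\exp\{\theta^{\mathrm T}(X+Z)\}$ preserves both independence and the conditional law given the sum. Under $f_\theta$, therefore, $X$ has law $\exp\{\theta^{\mathrm T}x-(1-h)\kappa(\theta)\}\mu_{1-h}(dx)$, and $\tilde u_\theta(x)=x-(1-h)m(\theta)$.

Since $E_\theta[X-(1-h)T]=0$ for all $\theta$, completeness gives $E[X\mid T]=(1-h)T$. This proves (1). Finally, $v_\theta(x)=h\operatorname{tr}I(\theta)$, which gives (4). □

### 3.2 Efficiency and robustness

Transparency is a statement about the influence function. Under the next assumption it yields a limit theorem for the Hellinger distance, with no further regularity conditions.

**Assumption (B)** For $t=h$ and $t=1-h$, the law $\mu_t$ has a Lebesgue density $p_t$, and $e^{\theta^{\mathrm T}x}p_t(x)$ is bounded in $x$ for each $\theta\in\Theta$.

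Let $\hat\theta_n$ maximize $\int(g_n^*f_\theta^*)^{1/2}$, and write $\rho(\theta,\theta')=\int(f_\theta f_{\theta'})^{1/2}$.

**Theorem 2** *Let $\mu$ be infinitely divisible, fix $h\in(0,1)$, and use the kernel (6) under Assumption (B).*

*(a) Under $f_\theta$, the estimator $\hat\theta_n$ exists with probability tending to one, and*

$$\sqrt n(\hat\theta_n-\theta)=I(\theta)^{-1}n^{-1/2}\sum_{i=1}^nu_\theta(Y_i)+o_P(1).$$

*(b) Let $g^*$ be the smoothed density of $(1-\epsilon)F_\theta+\epsilon V$, where $F_\theta$ has density $f_\theta$, the law $V$ is arbitrary and $\epsilon<1/2$. Every maximizer $\theta'$ of $\int(g^*f_{\theta'}^*)^{1/2}$ satisfies*

$$\rho(\theta,\theta')\ge(1-2\epsilon)^{1/(1-h)}.$$

If $\rho(\theta,\theta')\to0$ as $\theta'$ leaves the compact subsets of $\Theta$, part (b) rules out breakdown at every contamination level below $1/2$.

### 3.3 Necessity of infinite divisibility

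Call a shrinking family *balanced* if the smallest eigenvalue of $I(\theta_0)-I_h^*(\theta_0)$ is at least a fixed positive multiple of its trace $e_h$. This prevents some directions from being left unsmoothed. The kernels of Proposition 1 are balanced.

**Theorem 3** *Consider the exponential family (3).*

*(a) Let $p=1$ and let $\mu$ be atomless. A shrinking family of transparent kernels exists if and only if $\mu$ is infinitely divisible.*

*(b) Let the convex hull of $S$ be $\mathbb R^p$. A balanced shrinking family of transparent kernels exists if and only if $\mu$ is infinitely divisible.*

*(c) Let $p\ge2$ and let $\mu$ be atomless. Suppose that $S$ is a connected, embedded real-analytic curve and that $S\cap(S-z)$ is countable for each $z\ne0$. A shrinking family of transparent kernels exists if and only if $p=2$ and, after an invertible affine change, $T=(s,s^2)$ with $s$ normally distributed.*

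**Remark 1** The set $\Theta$ may be an arbitrarily small ball. Restricting the parameter to a neighborhood of its true value therefore does not remove the obstruction.

**Remark 2** Atoms cannot be allowed in general in part (a). In the binomial model, the kernels $X\sim\mathrm{Bin}(Y,1-h)$ are shrinking and transparent, although the binomial law is not infinitely divisible.

## 4 Local kernels under general continuous models

We now drop the exponential form. The sample space is an open interval $J=(l,r)$, possibly unbounded.

**Assumptions**

- (A1) The density $f_\theta(y)$ is positive and infinitely differentiable on $\Theta\times J$.
- (A2) For each $\theta$, every nonzero linear combination of the components of $u_\theta$ has finitely many zeros.

We refer to (A2) as non-oscillation of the scores. The following lemma turns transparency into a Sturm–Liouville problem.

**Lemma 4** *Under (A1), suppose that a local family of transparent kernels exists. Then there is a matrix $B(\theta)$, with $B(\theta)I(\theta)$ symmetric and positive definite, such that*

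$$D(y)f_\theta(y)u_\theta'(y)=B(\theta)\int_y^ru_\theta f_\theta .\tag{7}$$

*Proof* Put $U(y)=\int_y^ru_\theta f_\theta$. For the test functions in (5), $E_\theta[u_\theta\phi]=\int U\phi'$. These vectors span $\mathbb R^p$, since $I$ is nonsingular. By (2) and (5), the matrices $(\mathrm{Id}-A_h)/\tau_h$ converge to a matrix $B$ satisfying (7).

The matrix $BI$ is the limit of $(I-I_h^*)/\tau_h$, so it is symmetric and positive semidefinite. If $c^{\mathrm T}B=0$, then (7) makes $c^{\mathrm T}u_\theta$ constant, and hence $c=0$. □

**Theorem 5** *Let $p\ge2$ and assume (A1) and (A2). A local family of transparent kernels exists if and only if $p=2$ and there is a diffeomorphism $s:J\to\mathbb R$, free of $\theta$, such that $s(Y)$ is normal under every $f_\theta$.*

For the two standard kinds of one-parameter model, Lemma 4 leads back to the continuous examples of Basu and Lindsay.

**Corollary 6** *Let $p=1$, assume (A1), and suppose that a local family of transparent kernels exists.*

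*(a) If the model is an exponential family, then $T$ is normal or an affine image of a gamma variable.*

*(b) If it is a location family on $\mathbb R$, then $Y$ is normal, or $e^{kY}$ is gamma for some $k\neq0$.*

*Proof* (a) Differentiating (7) gives

$$(Df_0T')'/f_0+\theta D\,T'^2=-B(\theta)\{T-m(\theta)\}.$$

Thus $B$ and $Bm$ are affine in $\theta$. It follows that $m$ is affine or has the form $m_0+k/(\theta_1-\theta)$ with $k>0$. These are the stated cases.

(b) Write $\log f_\theta(y)=\ell_0(y-\theta)$. The integral in (7) equals $f_\theta(y)$, so $-\ell_0''(y-\theta)=B(\theta)/D(y)$. Taking logarithms and a mixed derivative shows that $\log(-\ell_0'')$ is affine. Two integrations finish the proof. □

## 5 Examples

### 5.1 New transparent kernels

For the inverse Gaussian model with unknown mean and shape parameter one, (6) becomes

$$W_h(x,y)=\frac{h(1-h)}{\sqrt{2\pi}}\left\{\frac{y}{x(y-x)}\right\}^{3/2}\exp\left[-\frac{\{x-(1-h)y\}^2}{2xy(y-x)}\right],\qquad0<x<y.$$

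Theorem 2 applies for every $h\in(0,1)$. By Corollary 6, no local family is transparent for this model.

Theorem 2 also covers the hyperbolic secant exponential family, and the gamma model with unknown shape and known scale, where $T=\log Y$. In both cases $T$ is infinitely divisible and its characteristic function decays exponentially at every parameter value. This gives Assumption (B).

### 5.2 Negative examples

A bounded nondegenerate law is never infinitely divisible. Theorem 3(a) therefore excludes shrinking transparent families for the exponential model truncated to a bounded interval, and for the von Mises model with known direction.

In the two-parameter gamma, beta, inverse Gaussian and von Mises models, $S$ is a strictly convex analytic curve that is not a parabola. It meets each nontrivial translate in at most two points, so Theorem 3(c) excludes shrinking transparent families. Thus the gamma model has such a family for either parameter alone, but none for the two together.

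The logistic and Student location–scale models and the two-parameter Weibull model satisfy (A1) and (A2). They are not exponential families, so they are not transformed normal models. By Theorem 5, they have no local family of transparent kernels.

## 6 Conclusion

Within the classes treated in Sect. 4, the normal and gamma examples of Basu and Lindsay exhaust the models with transparent local kernels. Nonlocal kernels enlarge the list considerably. Among one-parameter exponential families with an atomless statistic, shrinking transparent kernels exist exactly for the infinitely divisible ones.

The results do not classify isolated kernels of a single bandwidth, nonlocal kernels outside exponential families, or general one-parameter models. The corresponding question for C-divergences with $\alpha\ne0$ is also not treated.

## Appendix: Proofs

### A.1 Proof of Theorem 2

(a) Move the true parameter to $0$. Assumption (B) gives $p_h(x),p_{1-h}(x)\le Ce^{-c|x|}$. Put $\sigma^2(x)=E_0W_h(x,Y)^2$, and write $w(x,t)$ for (6) at $T(y)=t$. Since $\int w(x,t)\,dx=1$,

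$$\int\sigma^2(x)e^{c|x|/2}dx=\iint w(x,t)\,p_{1-h}(x)p_h(t-x)e^{c|x|/2}\,dx\,dt\le C^2\int e^{-c|t|/2}dt<\infty.$$

By the Cauchy–Schwarz inequality, $\int(1+|x|)\sigma(x)\,dx<\infty$.

Let $s_\theta=(f_\theta^*)^{1/2}$ and $R_n=(\sqrt{g_n^*}-s_0)^2$. Where $f_0^*=0$ we have $R_n=0$ almost surely. Elsewhere $R_n$ is bounded by both $|g_n^*-f_0^*|$ and $(g_n^*-f_0^*)^2/f_0^*$, so

$$\sqrt n\,E_0R_n\le\min\{\sigma,\ \sigma^2/(\sqrt nf_0^*)\}.$$

Dominated convergence gives

$$\int(1+|x|)R_n\,dx=o_P(n^{-1/2}).\tag{8}$$

In $L^2$ we have $\langle s_\theta,s_0\rangle=\rho(\theta,0)^{1-h}$. By strict convexity, $\log\rho(\theta,0)=\kappa(\theta/2)-\kappa(\theta)/2$ strictly decreases along rays from $0$. Hence $\langle s_\theta,s_0\rangle$ is bounded away from one outside each ball about $0$. Together with (8), this proves existence and consistency.

The map $\theta\mapsto s_\theta$ is twice continuously differentiable in $L^2$, with $\langle\nabla^2s_0,s_0\rangle=-I^*/4$. Expanding the estimating equation gives

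$$\{I^*+o_P(1)\}\hat\theta_n=4\langle\nabla s_0,\sqrt{g_n^*}\rangle=\int\tilde u_0g_n^*-\int\tilde u_0R_n .$$

By Proposition 1, $I^*=(1-h)I$ and the first integral is $(1-h)n^{-1}\sum u_0(Y_i)$. The second is negligible by (8).

(b) We use the standard triangle argument for minimum distance functionals (Donoho and Liu 1988). Since $g^*\ge(1-\epsilon)f_\theta^*$, the angle between the unit vectors $\sqrt{g^*}$ and $s_\theta$ is at most $\omega=\arccos\sqrt{1-\epsilon}$. The same holds for $s_{\theta'}$ by optimality. Hence $\rho(\theta,\theta')^{1-h}\ge\cos2\omega=1-2\epsilon$. □

### A.2 The limit of a shrinking family

The next lemma adapts the method of accompanying laws (Gnedenko and Kolmogorov 1954). Its limit has the form of the characteristics of an affine process (Duffie et al. 2003), although no process is assumed to exist. A dot denotes the Jacobian in $\theta$.

**Lemma 7** *Suppose that (3) has a shrinking family of transparent kernels, with $\theta_0=0$. There are a matrix function $B(\theta)$ near $0$ and finite matrix-valued measures $\Lambda_t=\Lambda^0+\sum_it_i\Lambda^i$ on $\mathbb R^p$ with the following properties.*

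*(i) The function $H(\theta,t)=-B(\theta)\{t-m(\theta)\}$ satisfies*

$$\dot H(\theta,t)=\int e^{\theta^{\mathrm T}z}\Lambda_t(dz).\tag{9}$$

*Moreover, $B(0)I(0)$ is a limit point of $\{I(0)-I_h^*(0)\}/e_h$, and so has trace one.*

*(ii) The measure $\Lambda_t$ takes positive semidefinite values for $t$ in the convex hull of $S$.*

*(iii) The measure $M(dt,dz)=\mu(dt)\Lambda_t(dz)$ is carried by $\{t+z\in S\}$, and $|z|^2M=zz^{\mathrm T}\operatorname{tr}M$.*

*(iv) If $\chi$ is smooth, compactly supported and zero on $S$, then $\Lambda_t(\{0\})\nabla\chi(t)=0$ for $t\in S$.*

*Proof* We may assume that $K$ has radius at most one.

*Step 1: a priori bounds.* Let $k_x(\theta)=\log E_0[e^{\theta^{\mathrm T}T}\mid X=x]$. For almost every $x$ this is finite on $\Theta$. Its gradient and Hessian are the conditional mean and covariance of $T$ under $f_\theta$. Put

$$B_h=(\mathrm{Id}-A_h)/e_h,\qquad H_h(\theta,t)=-B_h(\theta)\{t-m(\theta)\}.$$

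Transparency says that $H_h(\theta,T)=e_h^{-1}E_0[\nabla k_X(\theta)-T\mid Y]$. By (4), $\bar v(X)$ is integrable, so the right side is continuously differentiable in $L^1$ on the interior of $K$. The affine functions of $T$ form a finite-dimensional space. Hence $H_h$ is continuously differentiable and

$$\dot H_h(\theta,T)=e_h^{-1}E_0[\nabla^2k_X(\theta)\mid Y].\tag{10}$$

Thus $t\mapsto\dot H_h(\theta,t)$ is affine and positive semidefinite on the convex hull of $S$. Its value at $t=m(\theta)$ is $B_h(\theta)I(\theta)$.

A positive semidefinite affine function on a ball is bounded there by twice its value at the center. The set $m(K)$ is compact and interior to the convex hull of $S$. Measuring affine functions by their coefficients, we obtain

$$\|\dot H_h(\theta,\cdot)\|\le C\|B_h(\theta)\|\le C\|H_h(\theta,\cdot)\|.$$

The matrix $B_h(0)I(0)$ is positive semidefinite with trace one. Gronwall's inequality along rays now bounds $H_h$ and $\dot H_h$ in this norm, uniformly in $h$ and $\theta$.

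*Step 2: approximation by Laplace transforms.* Put $c(x)=\nabla k_x(0)$ and $j_x(\theta)=k_x(\theta)-\theta^{\mathrm T}c(x)$. On $K$, each of $|j_x|$, $|\nabla j_x|$ and $\|\nabla^2j_x\|$ is at most $\bar v(x)$. Since $\nabla^2e^{j}=e^{j}(\nabla^2j+\nabla j\nabla j^{\mathrm T})$,

$$\big\|1\{\bar v\le1\}\nabla^2e^{j_x}-\nabla^2k_x\big\|\le C\min(\bar v,\bar v^2).\tag{11}$$

Under $f_0$, let $\tilde T$ be a conditionally independent copy of $T$ given $X$. Put $Z=T-c(X)$ and $\tilde Z=\tilde T-c(X)$. Define a matrix-valued measure $M_h$ by

$$\int\psi\,dM_h=e_h^{-1}E_0\big[\psi(T,\tilde Z)\tilde Z\tilde Z^{\mathrm T};\ \bar v(X)\le1\big].$$

By (4), (10) and (11), for bounded $\phi$ and $\theta$ interior to $K$,

$$\int\phi(t)e^{\theta^{\mathrm T}z}M_h(dt,dz)=E_0[\phi(T)\dot H_h(\theta,T)]+o(1)\sup|\phi|,\tag{12}$$

where the $o(1)$ term is uniform in $\phi$ and $\theta$.

*Step 3: passage to the limit.* Taking $\phi=1$ in (12) bounds exponential moments in $z$. Taking $\phi=1\{|t|>R\}$ gives tightness in $t$. Along a subsequence, $B_h(0)$ converges and $M_h$ converges weakly to some $M$. By uniform integrability, the left side of (12) converges for bounded continuous $\phi$.

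Put $T_0=1$, and choose bounded continuous $\phi_0,\dots,\phi_p$ with $E_0[\phi_i(T)T_j]=\delta_{ij}$. This is possible because $T_0,\dots,T_p$ are linearly independent. Define $\Lambda^i(dz)=\int\phi_i(t)M(dt,dz)$.

By (12), the coefficients of $\dot H_h(\theta,\cdot)$ converge to those of the right side of (9). Integration in $\theta$ and bounded convergence give (i). Applying (12) to general $\phi$ and using uniqueness of Laplace transforms gives $M=\mu(dt)\Lambda_t(dz)$. Since $M$ is positive semidefinite and $\Lambda_t$ is affine in $t$, (ii) follows.

*Step 4: the support.* We have $T+\tilde Z=\tilde T+Z$ and $\tilde T\in S$. For $\eta>0$, conditional independence and Chebyshev's inequality give

$$\operatorname{tr}M_h\{\operatorname{dist}(t+z,S)>\eta\}\le\eta^{-2}e_h^{-1}E_0[v_0^2;\ \bar v\le1]\to0.$$

The identity $|z|^2M_h=zz^{\mathrm T}\operatorname{tr}M_h$ also passes to the limit. This proves (iii).

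For (iv), expand

$$0=\chi(\tilde T)=\chi(c)+\nabla\chi(c)^{\mathrm T}\tilde Z+O(|\tilde Z|^2).$$

Averaging given $X$ shows that $\chi(c)=O(v_0)$. Therefore

$$|\nabla\chi(T)^{\mathrm T}\tilde Z|\le C(v_0+|\tilde Z|^2+|Z||\tilde Z|).$$

The square of the left side, restricted to $|\tilde Z|<\eta$, has conditional mean at most $C(v_0^2+\eta^2v_0)$. Hence

$$\int_{|z|<\eta}\nabla\chi(t)^{\mathrm T}M(dt,dz)\nabla\chi(t)\le C\eta^2.$$

Letting $\eta\to0$ gives (iv) for $\mu$-almost every $t$, and continuity extends it to $S$. □

### A.3 Proof of Theorem 3

Sufficiency follows from Proposition 1 in (a) and (b), and from the Gaussian kernel applied to $s$ in (c). For necessity we move $\theta_0$ to the origin and apply Lemma 7. Exponential tilting preserves infinite divisibility, so this loses nothing.

(a) Here $B(0)>0$, and (9) reads

$$B'(\theta)=-\int e^{\theta z}\Lambda^1(dz),\qquad(Bm)'(\theta)=\int e^{\theta z}\Lambda^0(dz).\tag{13}$$

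Suppose that $S$ is unbounded in both directions. Then (ii) forces $\Lambda^1=0$ and $\Lambda^0\ge0$. Hence $B$ is constant and

$$\kappa(\theta)=m(0)\theta+B^{-1}\int\frac{e^{\theta z}-1-\theta z}{z^2}\Lambda^0(dz).$$

This is Kolmogorov's representation of an infinitely divisible law.

Otherwise, reflect and shift $T$ so that $\inf S=0$. Fix $\eta>0$. By (iii), the affine function $t\mapsto\Lambda_t((-\infty,-\eta))$ vanishes for $\mu$-almost every $t\in[0,\eta)$. This interval has positive mass and $\mu$ is atomless, so the function vanishes identically. Together with (ii), this shows that $\Lambda^0$ and $\Lambda^1$ are carried by $[0,\infty)$.

If $S$ were bounded, the same argument at its upper end would place both measures at $\{0\}$. By (13), $m$ would be a ratio of affine functions, and by analyticity this would hold on all of $\mathbb R$. No such ratio is bounded and strictly increasing on $\mathbb R$.

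Thus $S$ is unbounded above, and (ii) gives $\Lambda^0,\Lambda^1\ge0$. For $s>0$ define

$$b(s)=B(0)+\int_0^s\!\!\int e^{-xz}\Lambda^1(dz)\,dx,\qquad c(s)=B(0)m(0)-\int_0^s\!\!\int e^{-xz}\Lambda^0(dz)\,dx.$$

By (13) and analytic continuation, $c(s)=b(s)m(-s)$ for all $s>0$. In particular $c\ge0$. Since $-c'$ is completely monotone, so is $c$. The function $b$ is positive with a completely monotone derivative, so $1/b$ is completely monotone. Their product $m(-s)$ is therefore completely monotone (Feller 1971, Sect. XIII.4).

A law on $[0,\infty)$ is infinitely divisible if and only if $-\frac{d}{ds}\log Ee^{-sT}$ is completely monotone (Feller 1971, Sect. XIII.7, Theorem 1). That function is $m(-s)$, which proves (a).

(b) By (ii), $\Lambda_t$ does not depend on $t$, so $B$ is constant. By (iii),

$$B\nabla^2\kappa(\theta)=\Sigma+\int_{z\ne0} zz^{\mathrm T}e^{\theta^{\mathrm T}z}\nu(dz)\tag{14}$$

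for a positive semidefinite $\Sigma$ and a measure $\nu$ with finite second moment.

Choose coordinates with $I(0)=\mathrm{Id}$. Then $B$ is symmetric, and it is positive definite because the family is balanced. Symmetry of (14) shows that $B$ commutes with every $\nabla^2\kappa(\theta)$. Hence $\kappa$ is a sum of functions on the eigenspaces of $B$, and the corresponding components of $T$ are independent. On each eigenspace $B$ is a positive scalar, and integrating (14) twice gives a Lévy–Khintchine formula. Each component is infinitely divisible, and so is $T$.

(c) All the $\Lambda_t$ are dominated by one finite measure. Since $\mu\{t:t+z\in S\}=0$ for $z\ne0$, Fubini's theorem and (iii) give $\Lambda_t=\Sigma(t)\delta_0$. The function $\Sigma$ is affine, and it is not identically zero by (i).

By (iv), the range of $\Sigma(t)$ is tangent to $S$. On an arc where $\Sigma\ne0$ we can therefore choose an analytic parametrization $t(s)$ with

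$$\Sigma\{t(s)\}=t'(s)t'(s)^{\mathrm T}.$$

Let $\mathcal V$ be the span of $1,t_1(s),\dots,t_p(s)$. It has dimension $p+1$, since an affine function vanishing on the arc vanishes on $S$. The space $\mathcal V'$ of its derivatives has dimension $p$, and the product of any two elements of $\mathcal V'$ lies in $\mathcal V$.

Choose a basis of $\mathcal V'$ with distinct orders of vanishing at one point. Its products have at least $2p-1$ distinct orders, so $2p-1\le p+1$. Hence $p=2$, and $\mathcal V=\operatorname{span}(a^2,ab,b^2)$ for any basis $a,b$ of $\mathcal V'$. In particular, the constant $1$ is a quadratic form in $a$ and $b$.

If this form has rank two, we can choose a complex basis with $ab=1$. Both $(a^2)'$ and $(a^{-2})'$ then lie in $\operatorname{span}(a,a^{-1})$. It follows that $a'$ lies in both $\operatorname{span}(1,a^{-2})$ and $\operatorname{span}(a^2,a^4)$. This is impossible for the nonconstant function $a$.

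The form therefore has rank one, and we may take $a=1$. Then $b'$ and $bb'$ lie in $\operatorname{span}(1,b)$, which forces $b'$ to be constant. Thus $\mathcal V=\operatorname{span}(1,s,s^2)$. After an affine change, $T=(s,s^2)$ on all of $S$, and $\Sigma_{11}=1$.

At $\theta=(\theta_1,0)$, the first component of $H(\theta,T)$ is now $\theta_1+\beta(s)$, where $\beta$ is a polynomial of degree at most two. Let $\mu^{(1)}$ be the law of $s$ under $f_0$. Since $E_\theta H(\theta,T)=0$,

$$\int\{\theta_1+\beta(s)\}e^{\theta_1s}\mu^{(1)}(ds)=0.$$

This holds for small real $\theta_1$, and hence for all imaginary $\theta_1$. Thus $(\mu^{(1)})'=\beta\mu^{(1)}$ in the sense of distributions, and $\mu^{(1)}$ has a density proportional to $\exp\int\beta$ on $\mathbb R$. Integrability makes this density normal. □

### A.4 Proof of Theorem 5

For sufficiency, apply the Gaussian kernel to $s(Y)$. For necessity, use Lemma 4 and pass to the variable $\int D^{-1/2}dy$, so that $D=1$. We keep the notation $y$ and $J=(l,r)$.

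Let $\ell=\log f$, let $\mathcal Lv=v''+\ell'v'$, and let $\mathcal U$ be the span of the scores at $\theta$. Since $BI$ is symmetric and positive definite, $B^{\mathrm T}$ has a basis of eigenvectors $c_i$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_p$. The functions $u_i=c_i^{\mathrm T}u_\theta$ satisfy

$$fu_i'=\lambda_i\int_y^ru_if,\qquad\mathcal Lu_i=-\lambda_iu_i.\tag{15}$$

In particular, $fu_i'\to0$ at both ends of $J$.

*Step 1: behavior at an end.* We describe the right end; the left is symmetric. By (A2), signs can be chosen so that every $u_i$ is positive near $r$. Then (15) gives $u_i'>0$ there, and

$$0\le fu_iu_j'\le\lambda_j\int_y^ru_iu_jf\to0.\tag{16}$$

Integrating the Wronskian identity gives

$$f(u_iu_j'-u_ju_i')=(\lambda_j-\lambda_i)\int_y^ru_iu_jf.$$

Equal eigenvalues would make $u_i$ and $u_j$ proportional, so the $\lambda_i$ are distinct. For $i<j$, the ratio $u_j/u_i$ increases near $r$. Hence (15) yields

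$$\frac{u_j'}{u_i'}\ge\frac{\lambda_j}{\lambda_i}\,\frac{u_j}{u_i},\qquad u_j\ge c\,u_i^{\lambda_j/\lambda_i}.\tag{17}$$

If $u_1$ is unbounded near $r$, then $u_j/u_i\to\infty$ and $u_j'/u_i'\to\infty$ for all $i<j$. We call such an end *steep*.

If $u_1$ is bounded near $r$, then so is every $u_j$. To see this, put $\bar F(y)=\int_y^rf$. By (15), $u_1'\ge c\bar F/f$ near $r$. We can therefore choose $y_0$ so that $\eta=\int_{y_0}^r\bar F/f<1/\lambda_p$. On $(y_0,r)$,

$$u_j=u_j(y_0)+\lambda_j\mathcal Gu_j,\qquad\mathcal Gv(y)=\int_{y_0}^y\frac1{f(x)}\left(\int_x^rvf\right)dx.$$

The operator $\mathcal G$ has a nonnegative symmetric kernel with respect to $f\,dy$, and $\mathcal G1\le\eta$. Its norm is thus at most $\eta$ on both $L^1(f)$ and $L^\infty$. Hence $u_j$ equals its Neumann series, which is bounded.

*Step 2: variation in the parameter.* Evaluating $\mathcal Lu_\theta=-Bu_\theta$ at $p$ suitable points shows that $B$ is smooth in $\theta$. Its eigenvalues are simple, so $\lambda_i$ and $c_i$ can be chosen locally smooth. Put $\partial_i=c_i^{\mathrm T}\nabla_\theta$, so that $u_i=\partial_i\ell$. Applying $\partial_j$ to the second equation in (15) gives

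$$(\mathcal L+\lambda_i)\partial_ju_i+u_i'u_j'+(\partial_j\lambda_i)u_i=0.\tag{18}$$

The difference $\partial_ju_i-\partial_iu_j=[\partial_j,\partial_i]\ell$ is a score, and $\mathcal L\mathcal U\subset\mathcal U$. Subtracting from (18) the same equation with $i$ and $j$ exchanged gives $(\lambda_i-\lambda_j)\partial_ju_i\in\mathcal U$. Using (18) once more, we conclude that

$$\partial_ju_i\in\mathcal U\quad\text{and}\quad u_i'u_j'\in\mathcal U\qquad(i\ne j).\tag{19}$$

*Step 3: some end is steep.* At a right end that is not steep, each $u_i$ has a finite nonzero limit, and $u_i'\sim\lambda_iu_i(r)\bar F/f$. By (19), $\bar F/f$ has a finite limit. If this limit were positive, boundedness of $u_i$ would force $r<\infty$. Then $f/\bar F$ would be integrable near $r$, contradicting $\bar F\to0$. Hence every $u_i'$ tends to zero at such an end.

Suppose that neither end is steep. We use the zero-counting argument of Sturm and Liouville (see Bérard and Helffer 2020). Let $u_k$ have the largest number $n$ of zeros among the $u_i$, and take $j\ne k$. By Rolle's theorem and the preceding paragraph, the nonzero function $v=u_j'u_k'\in\mathcal U$ has at least $n+1$ zeros in the compactified interval $[l,r]$.

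Whenever an element $v$ of $\mathcal U$ has $n+1$ such zeros, $fv'$ has $n$ zeros in $J$ and vanishes at both ends. So $\mathcal Lv=(fv')'/f$ again has $n+1$ zeros. Thus every iterate $\mathcal L^Nv$ has at least $n+1$ zeros.

After normalization, these iterates converge to one of the $u_i$, uniformly on $[l,r]$ and locally in $C^1$. That limit has at most $n$ zeros, all simple, and it is nonzero at the ends. This is a contradiction.

*Step 4: the relation $u_1'u_2'=au_1$.* At a steep end, each nonzero element of $\mathcal U$ is asymptotic to a multiple of its highest component $u_i$. The $2p-3$ elements

$$u_1'u_2',\ \dots,\ u_1'u_p',\ u_2'u_p',\ \dots,\ u_{p-1}'u_p'$$

have strictly increasing orders of growth. Hence $2p-3\le p$. If $p=3$, the first of them must be a multiple of $u_1$.

Now let $p=2$, and write

$$u_1'u_2'=au_1+bu_2,\qquad\partial_2u_1=\gamma_1u_1+\gamma_2u_2.\tag{20}$$

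The coefficients are continuous in $\theta$, and (18) gives $b=(\lambda_2-\lambda_1)\gamma_2$. Suppose that $b\ne0$ on a ball $O$ of parameter values.

Fix $\theta\in O$ and a steep end, say the right one. With the signs of Step 1, $u_1'u_2'\sim|b|u_2$. By (17),

$$u_1'^2\le\{\beta+o(1)\}u_1,\qquad\beta=|b|\lambda_1/\lambda_2.$$

Since $u_1$ is unbounded, it follows that $r=\infty$, that $u_1=O(y^2)$, and that $u_1'\le\{\beta/2+o(1)\}y$. Consequently

$$\frac{u_2'}{u_2}\ge\frac{2\lambda_2/\lambda_1-o(1)}{y}.$$

Thus $u_2$ grows faster than $y^{2+\delta}$ for some $\delta>0$.

Return to the locally smooth choice of signs. For each $\theta\in O$ we have found an integer $n$, a sign $\sigma$ and an infinite end such that

$$|u_1(y)|\le ny^2,\qquad\sigma u_2(y)\ge|y|^{2+1/n}\qquad\text{for }|y|\ge n\text{ at that end}.$$

Each of these countably many conditions defines a relatively closed subset of $O$. By Baire's theorem, one of them holds on an open set.

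Integrate the second equation in (20) along a short integral curve of $\partial_2$ in that set. The coefficient $\gamma_2$ keeps its sign and stays away from zero. For large $|y|$, the increment of $u_1(y)$ therefore has absolute value at least $c|y|^{2+1/n}$. This contradicts $|u_1|\le ny^2$. Hence $b=0$ for every $\theta$.

*Step 5: identification of the density.* Fix $\theta$. In both remaining cases $u_1'u_2'=au_1$, and $a\ne0$ by Step 1. Rescale $u_2$ so that $a=1$. The derivative $u_1'$ never vanishes, since otherwise $u_1$ would have a double zero. Put $q=u_2'=u_1/u_1'$. The equations (15) become

$$q'=1+\ell'q+\lambda_1q^2,\qquad q'+\ell'q=-\lambda_2u_2.\tag{21}$$

Adding them gives $2q'=1+\lambda_1q^2-\lambda_2u_2$. Hence $\zeta=q'-\lambda_2/(2\lambda_1)$ satisfies $\zeta'=\lambda_1q\zeta$, and $\zeta e^{-\lambda_1u_2}$ is constant.

Also $(fu_1')'=-\lambda_1q\,fu_1'$, so $fu_1'=ce^{-\lambda_1u_2}$ with $c\ne0$. Since $fu_1'\to0$, we get $u_2\to+\infty$ at both ends. By (16), $cq^2e^{-\lambda_1u_2}=fu_1u_2'\to0$. The formula for $2q'$ now shows that $\zeta e^{-\lambda_1u_2}\to0$, so $\zeta=0$.

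Thus $q'$ is constant. The function $u_1$ has mean zero and so vanishes at some point $y_1$. There $q=0$, and (21) gives $q'=1$. Therefore $q=y-y_1$ and $\ell'=-\lambda_1(y-y_1)$. The quadratic $u_2$ tends to infinity at both ends, so $J=\mathbb R$.

Every $f_\theta$ is thus a normal density in a variable that does not depend on $\theta$. Its scores span at most two dimensions, and hence $p=2$. □

## References

Al Mohamad, D. (2016). *Estimation of parametric and semiparametric mixture models using phi-divergences*. arXiv:1611.07247.

Basu, A., Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: Efficiency, distributions and robustness. *Annals of the Institute of Statistical Mathematics*, *46*, 683–705.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics*, *5*, 445–463.

Bérard, P., Helffer, B. (2020). Sturm's theorem on zeros of linear combinations of eigenfunctions. *Expositiones Mathematicae*, *38*, 27–50.

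Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D., Bien, J. (2025). Generalized data thinning using sufficient statistics. *Journal of the American Statistical Association*, *120*, 511–523.

Diaconis, P., Khare, K., Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, *23*, 151–178.

Donoho, D. L., Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, *16*, 552–586.

Duffie, D., Filipović, D., Schachermayer, W. (2003). Affine processes and applications in finance. *Annals of Applied Probability*, *13*, 984–1053.

Feller, W. (1971). *An introduction to probability theory and its applications*, Vol. II, 2nd ed. New York: Wiley.

Ghosh, A., Basu, A. (2017). The minimum S-divergence estimator under continuous models: The Basu–Lindsay approach. *Statistical Papers*, *58*, 341–372.

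Gnedenko, B. V., Kolmogorov, A. N. (1954). *Limit distributions for sums of independent random variables*. Cambridge, MA: Addison-Wesley.

Joe, H. (1996). Time series models with univariate margins in the convolution-closed infinitely divisible class. *Journal of Applied Probability*, *33*, 664–677.

Jørgensen, B., Song, P. X.-K. (1998). Stationary time series models with exponential dispersion model margins. *Journal of Applied Probability*, *35*, 78–92.

Lindsay, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Annals of Statistics*, *22*, 1081–1114.

Maji, A., Ghosh, A., Basu, A., Pardo, L. (2019). Robust statistical inference based on the C-divergence family. *Annals of the Institute of Statistical Mathematics*, *71*, 1289–1322.

Neufeld, A., Dharamshi, A., Gao, L. L., Witten, D. (2024). Data thinning for convolution-closed distributions. *Journal of Machine Learning Research*, *25*(57), 1–35.

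Sato, K. (1999). *Lévy processes and infinitely divisible distributions*. Cambridge: Cambridge University Press.
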